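\documentclass[preprint,11pt]{elsarticle}
\usepackage[margin=2.3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{hypo}{Hypothesis}
\newtheorem{remark}{Remark}
\newtheorem{proposition}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}

\newcommand{\ii}{\mathrm{i}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cA}{\mathcal{A}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}
\begin{frontmatter}

\title{Minimum Mean-Square Thrust for a Small Rigid Triangular Space Interferometer}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine the least mean-square thrust that holds three spacecraft in an equilateral triangle of side $L$ for many revolutions around an oblate planet, to leading order in $J_2$ and in the ratio of $L$ to the orbital radius. The lower bound covers every controller, every attitude history and every orbit within a fixed range of radii. On near-circular orbits an explicit, exactly rigid reference attains it, and is also within a factor four of the least $\Delta v$. When oblateness dominates the finite-size effect, the least long-run root-mean-square acceleration at radii up to $r$ is asymptotically $3\mu J_2R_e^2L/(4\sqrt2\,r^5)$. On an orbit considered for the SILVIA mission, the new reference needs, at leading order, less than $35\%$ of the $\Delta v$ of the standard one.
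\end{abstract}

\end{frontmatter}

\section{Introduction}
An interferometer assembled from separate spacecraft can have a baseline that no single structure could support. Some designs, such as LISA, let the arm lengths drift. Others, including DECIGO \cite{decigo} and the proposed demonstrator SILVIA \cite{silvia}, must keep them fixed. Gravity deforms a free formation, so these missions thrust throughout their observations. The size of that thrust affects both the propellant budget and the noise of the instrument.

\subsection{Mission Context}
SILVIA is an equilateral triangle of side $100$~m in low Earth orbit. Mancini, Tataru, Satoh and Capello \cite{mancini} design an adaptive sliding mode controller for it, and compare four feedback laws by accuracy and control effort. All four track a prescribed General Circular Orbit (GCO), in which the triangle spins uniformly in a plane tilted by $60^\circ$ to the orbital plane. Once tracking is accurate, the reference imposes an effort that no feedback law can remove. Fixing the arms, however, constrains only three of the nine coordinates. The orbit of the centroid and the attitude of the triangle remain free. We ask how small the effort can be when all of this freedom is used.

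The GCO solves the Clohessy--Wiltshire equations \cite{cw}. Dhurandhar et al.\ \cite{dhurandhar} showed that, about a circular orbit, these equations single out its $60^\circ$ plane. Nayak et al.\ \cite{nayak} tuned the tilt to reduce the second-order flexing of an uncontrolled triangle. For an oblate planet, Schweighart and Sedwick \cite{ss} derived linearized relative dynamics, and Schaub and Alfriend \cite{schaub} found relative orbits without secular drift, on which distances still oscillate. The closest idea to ours is that of Vadali, Vaddi and Alfriend \cite{vadali}, who lower and balance the cost of rejecting $J_2$ by tuning the phase rate of a circular reference. Ito \cite{ito} and Wang and Ni \cite{wangni} evaluate the accelerations needed by particular interferometer formations. These works study chosen families of trajectories. We know of no earlier sharp lower bound over all motions with constant arms.

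\subsection{Proposed Approach and Main Contributions}
Let $r$ be the orbital radius, $n^2=\mu/r^3$, $\eps=\frac32J_2(R_e/r)^2$ and $\ell=L/r$. We prove that on a near-circular orbit of inclination $i_c$, the least mean-square acceleration per spacecraft over many revolutions is $n^4L^2\Lambda/6$ to leading order, where
\begin{equation}\label{eq:law}
\Lambda=\eps^2\Big(\frac34-\frac{25}{68}\sin^2 i_c+\frac{6241}{4352}\sin^4 i_c\Big)
+\frac{459}{676}\Big|E-\frac{116}{153}\beta\Big|^2+\kappa\ell^2 .
\end{equation}
Here $\kappa=\frac{3}{256}\cdot\frac{98713}{10312}\approx0.1122$. The complex mean eccentricity $E$ and the term $\beta$, of modulus $\frac{\sqrt3}{2}\eps|\sin2i_c|$, are defined in Section~\ref{sec:dyn}.

Theorem~\ref{thm:upper} attains this value by adding a small explicit wobble to the GCO. Theorem~\ref{thm:lower} is the matching lower bound. It assumes small $\eps$ and $\ell$, a fixed range of radii, and arm errors small compared with $(\eps+\ell)L$. It does not assume that the motion is periodic, near-circular or close to a GCO. It also bounds the $\Delta v$ from below, within a factor four on near-circular orbits, and Corollary~\ref{cor:shape} extends the order of that bound to every non-collinear triangle. Theorem~\ref{thm:best} then minimizes over the orbit on an infinite horizon. When $\ell\ll\eps$, the highest circular equatorial orbit is asymptotically optimal.

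The proof first shows that a motion with small thrust is close to a GCO. A rescaling argument then reduces the problem to a linear one, much as linear elasticity is obtained from finite elasticity \cite{dnp}. The linear problem is solved harmonic by harmonic.

Section~\ref{sec:dyn} sets up the dynamics and Section~\ref{sec:method} proves the results. Section~\ref{sec:num} evaluates them for SILVIA, and Section~\ref{sec:concl} concludes.

\section{Spacecraft Relative Dynamics}\label{sec:dyn}
Let $k$ be the unit polar axis of a planet with gravitational parameter $\mu$, radius $R_e$ and oblateness $J_2\ge0$. The inertial positions obey
\begin{equation}\label{eq:model}
\ddot Q_j=g(Q_j)+u_j,\quad j=1,2,3,\qquad
g=\nabla\Big\{\frac{\mu}{|Q|}+\frac{\mu J_2R_e^2}{2}\Big(\frac1{|Q|^3}-\frac{3(k\cdot Q)^2}{|Q|^5}\Big)\Big\}.
\end{equation}
The thrust $u_j$ is the total non-gravitational acceleration and may be any locally integrable function. The $\Delta v$ of a spacecraft is $\int|u_j|\,dt$. We write $Q_0$ for the centroid and $u_0$ for the mean of the three thrusts.

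Consider a point with state $(Q,\dot Q)$, radius $r$ and angular momentum $h=|Q\times\dot Q|>0$. Its local-vertical--local-horizontal (LVLH) frame has $\hat x$ along $Q$ and $\hat z$ along $Q\times\dot Q$. With $(k_x,k_y,k_z)$ the components of $k$ in this frame, set
\[
\chi=k_y+\ii k_x,\qquad s=|\chi|=\sin i_c,\qquad c=k_z=\cos i_c,\qquad P=1-\tfrac32s^2 .
\]
The quantities $n,\eps,\ell$ are those of the Introduction. The osculating eccentricity is $|X+\ii Y|$, where $X=h^2/(\mu r)-1$ and $Y=h\dot r/\mu$. Removing the part forced by $J_2$ gives
\[
E=X+\ii Y-\eps\big(P+\tfrac14\chi^2+\tfrac7{12}\bar\chi^2\big),\qquad \delta=\eps+\ell+|E| .
\]

Suppose that $\ddot Q=g(Q)+(\mu/r^2)p$, where $p$ is an additional acceleration. In units of $\mu/r^2$, the non-Keplerian acceleration is $f=\eps(3k_x^2-1,\,-2k_xk_y,\,-2k_xc)+p$. Let a prime denote $d/d\vartheta$, with $d\vartheta=(h/r^2)\,dt$. Newton's equations take the exact form
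\begin{gather*}
X'=2f_y-Y,\qquad Y'=X+f_x+\frac{Yf_y}{1+X},\qquad \frac{r'}{r}=\frac{Y}{1+X},\\
\chi'=\ii\chi+\frac{cf_z}{1+X},\qquad c'=-\frac{k_yf_z}{1+X}.
\end{gather*}
For small $\delta$, substitution gives $\eps'=O(\eps\delta)$, $c'=O(\eps+|p|)$ and
\begin{equation}\label{eq:slow}
\begin{aligned}
E'&=\ii E+\eps\big(2P+\tfrac53\bar\chi^2\big)\im E+\eps^2R+O(\eps\delta^2+|p|),\\
\chi'&=\ii\chi-2\eps c^2\im\chi+O(\eps\delta+|p|),
\end{aligned}
\end{equation}
where $R$ is a polynomial in $\chi,\bar\chi,c$ that is unchanged by $\chi\mapsto-\chi$.

A \emph{chief} is a virtual point with $p=0$ and small $\delta$. Its mean radius $a=r(1+\re E-\frac\eps6\re\chi^2)$ satisfies $a'/a=O(\delta^2)$. For the rest of this section, time ranges over a bounded interval, in units where $\mu=1$ and $a(0)=1$. Then $r=1+\varrho$, and the LVLH frame has angular velocity $\Omega=(\Omega_x,0,1+\sigma)$, with
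\begin{equation}\label{eq:chief}
\varrho=-\re E+\tfrac\eps6\re\chi^2,\qquad
\sigma=2\re E+\tfrac\eps2P+\tfrac\eps6\re\chi^2,\qquad
\Omega_x=-2\eps c\im\chi .
\end{equation}
The errors in \eqref{eq:chief}, and their time derivatives, are $O(\delta^2)$. A spacecraft at LVLH position $q=(x,y,z)=O(\ell)$ needs the thrust
\begin{equation}\label{eq:rel}
u=\ddot q+2\Omega\times\dot q+\dot\Omega\times q+\Omega\times(\Omega\times q)
-r^{-3}(2x,-y,-z)-Gq-g_2(q)+O(\ell\delta^2).
\end{equation}
Here $G$ is the $J_2$ gravity gradient \cite{ss} and $g_2$ is the quadratic Kepler term:
\begin{align*}
G&=\eps\big\{(5k_x^2-1)I_3+(5-35k_x^2)\hat x\hat x^\top-2kk^\top+10k_x(k\hat x^\top+\hat xk^\top)\big\},\\
g_2(q)&=\big(\tfrac32(y^2+z^2)-3x^2,\ 3xy,\ 3xz\big).
\end{align*}

To describe the triangle, let $\rho=L/\sqrt3$ and $\zeta_j=\ee^{2\pi\ii j/3}$. There is a unique $Z\in\mathbb C^3$ with $Q_j-Q_0=\rho\re(\zeta_jZ)$. All arms equal $L$ exactly when $\re Z$ and $\im Z$ are orthonormal, that is, when $Z\cdot Z=0$ and $|Z|^2=2$. The dot product is bilinear, and $\langle\cdot,\cdot\rangle$ denotes the Hermitian product. We abbreviate LVLH vectors by
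\[
[x,y,z]=(x,\ \ii y,\ \sqrt3\,z),\qquad\text{so that}\qquad \big|[x,y,z]\big|^2=|x|^2+|y|^2+3|z|^2 .
\]
The GCO is $Z=\ee^{\ii\varphi}v$, with $\varphi=t+\varphi_0$ and $v=[\frac12,1,\frac12]$. Its plane has the normal $\nu=[3,0,-1]$. The conjugate $\bar Z$, which only relabels the spacecraft, and the mirror images under $z\mapsto-z$ are also called GCOs.

The \emph{tilt} of a triangle with normal $N$ is $\varsigma=1$ if $N_xN_z\le0$, and $\varsigma=-1$ otherwise. We set
\[
\beta=\sqrt3\,\ii\,\varsigma\,\eps c\chi,\qquad \tau=\frac{3\rho}{16a}\,\ee^{3\ii\varphi}.
\]
Equation \eqref{eq:rel} is invariant under the mirror $z\mapsto -z$ combined with $c\mapsto-c$, and so is $\beta$. It therefore suffices to compute with $\varsigma=1$. Define $\xi$ and $U$ by
\begin{equation}\label{eq:coords}
q_j=q_0+\rho\re\big(\zeta_j\ee^{\ii\varphi}(v+\xi)\big),\qquad
u_j=u_0+\rho\re\big(\zeta_j\ee^{\ii\varphi}U\big).
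\end{equation}
Since $\sum\zeta_j=\sum\zeta_j^2=0$, for every $\Pi\in\mathbb C^3$ we have
\begin{equation}\label{eq:cost}
\frac13\sum_j|u_j|^2=|u_0|^2+\frac{L^2}{6}|U|^2,\qquad
\frac13\sum_ju_j\cdot\re(\zeta_j\ee^{\ii\varphi}\Pi)=\frac\rho2\re\langle U,\Pi\rangle .
\end{equation}
With $\lambda=1-\ii\,d/dt$, the Clohessy--Wiltshire operator acts on $\xi$ as
\[
H[x,y,z]=\big[-(\lambda^2+3)x+2\lambda y,\ \ 2\lambda x-\lambda^2y,\ \ (1-\lambda^2)z\big].
\]

Table~\ref{tab:main} defines four functions $F,\eta^*,\gamma^*,U^*$. Each is the sum, over the rows, of the amplitude times the entry in its column. By \eqref{eq:slow}, an amplitude with index $m$ is a constant multiple of $\ee^{\ii mt}$ up to $O(\delta^2)$. A subscript $m$ will denote the sum over the rows with that index.

\begin{table}[htbp]
\centering
\caption{Forcing $F$, optimal attitude correction $(\eta^*,\gamma^*)$ and optimal thrust $U^*$}
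\label{tab:main}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{crcccc}
\toprule
Amplitude & $m$ & $F$ & $\eta^*$ & $\gamma^*$ & $U^*$\\
\midrule
$\eps P$ & $0$ & $[-\frac32,\frac12,\frac32]$ & $\frac1{48}$ & $-\frac{11}{16}$ & $\frac18[-3,-6,1]$\\
$\beta$ & $1$ & $[\frac52,-2,\frac16]$ & $\frac{811}{6084}$ & $-\frac{139}{2028}$ & $\frac1{169}[-39,-114,61]$\\
$\bar\beta$ & $-1$ & $[\frac52,0,\frac16]$ & $\frac{595}{2028}$ & $-\frac{139}{2028}$ & $\frac1{169}[11,0,-33]$\\
$E$ & $1$ & $[\frac12,1,\frac34]$ & $\frac{119}{2704}$ & $-\frac{991}{2704}$ & $\frac1{676}[-39,42,-147]$\\
$\bar E$ & $-1$ & $[-\frac32,0,\frac34]$ & $-\frac{79}{2704}$ & $-\frac{991}{2704}$ & $\frac1{676}[-93,0,279]$\\
$\eps\chi^2$ & $2$ & $[-3,\frac52,\frac12]$ & $-\frac{133}{1536}$ & $-\frac{61}{1536}$ & $\frac{15}{128}[1,6,-3]$\\
$\eps\bar\chi^2$ & $-2$ & $[\frac23,\frac13,\frac12]$ & $\frac{317}{4608}$ & $-\frac{61}{1536}$ & $[0,0,\frac12]$\\
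$\tau$ & $3$ & $0$ & $\frac{91}{25780}$ & $-\frac{455}{10312}$ & $-\frac{91}{51560}[139,152,95]$\\
$\bar\tau$ & $-3$ & $[3,4,-2]$ & $\frac{3421}{15468}$ & $-\frac{455}{10312}$ & $\frac1{10312}[-14683,15700,-13327]$\\
\bottomrule
\end{tabular}
\end{table}

\begin{lem}\label{lem:expand}
If $\|q_0\|_{C^1}=O(\ell\delta)$ and $\|\xi\|_{C^1}\le1$, then
\[
U=H\xi+F+O(\delta^2+\delta\|\xi\|_{C^1}).
\]
If moreover $q_0=(\rho^2/a)[-\frac5{16},0,\frac38]$ and $\|\xi\|_{C^1}=O(\delta)$, then $u_0=O(\ell\delta^2)$.
\end{lem}

\begin{proof}
The unperturbed linear part of \eqref{eq:rel} gives $H(v+\xi)=H\xi$. The other linear terms have coefficients $O(\delta)$, so within the stated error they can be evaluated at $\xi=0$. They contribute
\[
\begin{pmatrix}
\sigma-\ii\dot\sigma+3\varrho+\frac{\sqrt3}2\Omega_x\\[2pt]
-\ii\sigma+\frac12\dot\sigma-3\ii\varrho-\sqrt3\,\ii\Omega_x-\frac{\sqrt3}2\dot\Omega_x\\[2pt]
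-\frac32\Omega_x+\ii\dot\Omega_x-\frac{3\sqrt3}2\varrho
\end{pmatrix}-Gv,
\]
where
\[
G=\eps\begin{pmatrix}
4P+6\re\chi^2&4\im\chi^2&8c\im\chi\\
4\im\chi^2&-P-\frac72\re\chi^2&-2c\re\chi\\
8c\im\chi&-2c\re\chi&-3P-\frac52\re\chi^2
\end{pmatrix}.
\]
Inserting \eqref{eq:chief} gives the first seven rows of $F$. For the quadratic term and any $\zeta\in\mathbb C$,
\begin{equation}\label{eq:quad}
g_2\big(\rho\re(\zeta\ee^{\ii\varphi}v)\big)
=\rho^2|\zeta|^2\big[\tfrac{15}{16},0,\tfrac38\big]
-\tfrac{3}{16}\rho^2\re\big(\bar\zeta^{\,2}\ee^{-2\ii\varphi}[3,4,-2]\big).
\end{equation}
Since $\bar\zeta_j^{\,2}=\zeta_j$, the second summand gives the last row of $F$. The first summand is common to the three spacecraft and enters only $u_0$. The stated offset cancels it, because a constant position $(x,0,z)$ contributes $(-3x,0,z)$ to the unperturbed part of \eqref{eq:rel}.
\end{proof}

\section{Minimum-Thrust Methodology}\label{sec:method}
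We begin with the rigid motions that need no thrust in the limit $\eps,\ell\to0$. We then solve the linearized problem around them and build the optimal reference. The last two subsections prove the lower bound and optimize the orbit.

\subsection{Preliminaries}
The following classification is known for circular orbits \cite{dhurandhar}. We need it for every Kepler orbit.

\begin{proposition}\label{prop:class}
Let $Q(t)$ be a Kepler motion on an interval, and let $Z$ solve the tidal equation
\begin{equation}\label{eq:tidal}
\ddot Z=n^2(3\hat x\hat x^\top-I_3)Z,\qquad n^2=\mu/|Q|^3,\quad \hat x=Q/|Q|,
\end{equation}
in the inertial frame. If $\re Z$ and $\im Z$ stay orthonormal, then the orbit is circular and $Z$ is a GCO.
\end{proposition}

\begin{proof}
Let $N$ be the unit normal and $\omega$ the angular velocity of the orthonormal pair. The subscripts $\parallel$ and $N$ denote components in its plane and along $N$. For every $q$ in the plane,
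\begin{equation}\label{eq:euler}
\dot\omega\times q+(\omega\cdot q)\omega-|\omega|^2q=3n^2(\hat x\cdot q)\hat x-n^2q .
\end{equation}
The symmetric in-plane part of this identity is
\[
\omega_\parallel\omega_\parallel^\top-3n^2\hat x_\parallel\hat x_\parallel^\top=(|\omega|^2-n^2)I_2 .
\]
The left side has nonpositive determinant, so both sides vanish. Hence $|\omega|=n$ and
$\omega=\varsigma\sqrt3\,n\hat x+bN$ for some sign $\varsigma$ and scalar $b$. The antisymmetric in-plane part gives $\dot\omega\cdot N=0$. The normal part gives $N\times\dot\omega=3n^2\hat x_N\hat x_\parallel-\omega_N\omega_\parallel$. Together these yield
\begin{equation}\label{eq:omegadot}
\dot\omega=-\varsigma\sqrt3\,nb\;\hat x\times N .
\end{equation}
Thus $\dot\omega\cdot\omega=0$. So $n=|\omega|$ is constant and the orbit is circular. Take $n=1$.

Since $\dot\omega\cdot N=0$ and $\dot N=\omega\times N$, the component $\omega_N$ is constant. So is $|\hat x_\parallel|$, because $\omega_N^2=1-3|\hat x_\parallel|^2$. If $\hat x_\parallel=0$, then $N=\pm\hat x$ and $\dot N=0$, which is impossible on a circular orbit. Therefore $\hat x_\parallel\ne0$, and $\varsigma$, $\hat x_N$ and $b$ are constant by continuity.

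Differentiating the formula for $\omega$ and comparing with \eqref{eq:omegadot} gives $\hat y=-2b\,\hat x\times N$. Hence $N=(N_x,0,N_z)$ is constant in the LVLH frame, and $2bN_z=1$. The identity $\hat z\times N=\dot N=\omega\times N$ now gives $N_x=-\varsigma\sqrt3N_z$. It follows that
\[
N=\pm\big(\tfrac{\sqrt3}2,0,-\tfrac\varsigma2\big),\qquad
\omega-\hat z=\varsigma\big(\tfrac{\sqrt3}2,0,-\tfrac\varsigma2\big).
\]
This is the plane and the relative spin of a GCO of tilt $\varsigma$.
\end{proof}

Fix radii $0<r_1<r_2$. The lower bounds concern all solutions of \eqref{eq:model} that satisfy the following hypothesis, in which $\delta_0$ is a small parameter.

\begin{hypo}\label{hyp}
At radius $r_1$ one has $\eps\le\delta_0$ and $\ell\le\delta_0$. Throughout the time interval considered,
\[
r_1\le|Q_0|\le r_2,\qquad \big||Q_j-Q_l|-L\big|\le\delta_0(\eps+\ell)L\quad(1\le j<l\le3).
\]
\end{hypo}

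Orbit variables are evaluated at the centroid unless a chief is named. A subscript $2$ on $n,\eps,\ell$ denotes the value at radius $r_2$. Constants may depend on $r_2/r_1$.

\begin{remark}
The arm tolerance lets the bounds apply to controllers of finite accuracy. For SILVIA, $(\eps+\ell)L\approx14$~cm, while the required accuracy is below a millimeter.
\end{remark}

\begin{lem}\label{lem:compact}
Take $\mu=r_2=1$. Consider a sequence of motions satisfying Hypothesis~\ref{hyp} with $\delta_0\to0$, on intervals whose lengths have a positive finite limit. If $\int\sum_j|u_j|\,dt=o(L)$, then along a subsequence $(Q_0,Z)$ converges in $C^1$ to a circular Kepler orbit with a GCO. In particular $E\to0$ uniformly, and the tilt is eventually constant on the interval.
\end{lem}

\begin{proof}
Both $Q_0$ and $Z$ are bounded. They satisfy Kepler's equation and \eqref{eq:tidal} up to errors that tend to zero in $L^1$. Their second derivatives are thus bounded in $L^1$, and so their first derivatives are bounded uniformly. Pass to a subsequence with convergent initial data. Gronwall's inequality gives $C^1$ convergence to exact solutions. The arm condition makes $\re Z$ and $\im Z$ orthonormal in the limit, and Proposition~\ref{prop:class} applies.
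\end{proof}

\subsection{Linearized Problem and Optimal Reference}
To first order, rigidity means $v\cdot\xi=0$ and $\re\langle\xi,v\rangle=0$. Equivalently, $\xi=\ii\theta v+\eta\nu$ with $\theta$ real and $\eta$ complex. Here $\theta$ turns the triangle within its plane and $\eta$ tips the plane. With $\gamma=-\dot\theta/2$, one finds
\begin{gather*}
H(\ii\theta v+\eta\nu)=A(\lambda)\eta+B(\lambda)\gamma=:\cA(\eta,\gamma),\\
A(\lambda)=[-3(\lambda^2+3),\,6\lambda,\,\lambda^2-1],\qquad B(\lambda)=[\lambda-3,\,2\lambda,\,\lambda+1].
\end{gather*}
The linearized problem is to minimize the mean of $|F+\cA(\eta,\gamma)|^2$. The next lemma solves it, and supplies a test function that certifies the minimum without any boundary conditions.

\begin{lem}\label{lem:linear}
Let each amplitude in Table~\ref{tab:main} equal its initial value times $\ee^{\ii mt}$.
\begin{enumerate}
\item[(a)] There is a real-linear differential operator $\mathcal L$ with constant coefficients such that $\mathcal L\cA$ is the identity.
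\item[(b)] $U^*=F+\cA(\eta^*,\gamma^*)$, the mean of $|U^*|^2$ is $\Lambda$, and $|U^*|\le\sqrt{7\Lambda}$.
\item[(c)] Let $\psi\in C_c^\infty(0,1)$ and $T\ge1$. There is $\Pi\in C_c^\infty((0,T);\mathbb C^3)$ such that, for all distributions $\eta$ and real $\gamma$,
\[
\Pi=\psi(t/T)U^*+O(\sqrt\Lambda/T),\qquad
\int_0^T\re\langle F+\cA(\eta,\gamma),\Pi\rangle\,dt=T\Lambda\Big(\int_0^1\psi+O(1/T)\Big).
\]
The implied constants depend only on $\psi$.
\end{enumerate}
\end{lem}

\begin{proof}
(a) We use the standard coprimeness argument for observability \cite{pw}. If $\cA(\eta,\gamma)=[w_1,w_2,w_3]$, then
\[
2\lambda w_1+(\lambda^2+3)w_2=2\lambda^2(\lambda+1)\gamma .
\]
Complex conjugation replaces $\lambda$ by $2-\lambda$ and fixes $\gamma$. So $(2-\lambda)^2(3-\lambda)\gamma$ is a differential expression in $\bar w_1,\bar w_2$. The polynomials $\lambda^2(\lambda+1)$ and $(2-\lambda)^2(3-\lambda)$ are coprime, and B\'ezout's identity recovers $\gamma$. Then $w_1$ and $w_2$ give $(\lambda^2+3)\eta$ and $\lambda\eta$, hence $\eta$.

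(b) On a row of index $m$, the operator $\lambda$ acts as the number $1+m$. Each row satisfies $U^*=F+\eta^*A(1+m)+\gamma^*B(1+m)$. Conjugate rows have the same entry for $\gamma^*$, so $\gamma^*$ is real. Summing $|U_m^*|^2$ gives
\begin{equation}\label{eq:law2}
\frac34\eps^2P^2+\frac{688|\beta|^2-696\re(E\bar\beta)+459|E|^2}{676}
+\Big(\frac{225}{256}+\frac34\Big)\eps^2s^4+\frac{98713}{10312}|\tau|^2 .
\end{equation}
The second term equals $\frac{459}{676}|E-\frac{116}{153}\beta|^2+\frac{32}{51}|\beta|^2$. Since $|\beta|^2=3\eps^2s^2(1-s^2)$ and $|\tau|^2=3\ell^2/256$ at $r=a$, the sum is \eqref{eq:law}. There are seven harmonics, so $|U^*|\le\sqrt{7\Lambda}$ by the Cauchy--Schwarz inequality.

(c) The entries of the table also satisfy
\[
\langle U_m^*,A(1+m)\rangle=0,\qquad
\langle U_m^*,B(1+m)\rangle+\overline{\langle U_{-m}^*,B(1-m)\rangle}=0
\]
for every $m$. This says that $\cA^\dagger U^*=0$, where $\dagger$ is the formal adjoint for the pairing $\int\re\langle\cdot,\cdot\rangle\,dt$. Put $V=\psi(t/T)U^*$ and
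\[
\Pi=V-\mathcal L^\dagger\cA^\dagger V .
\]
Every term of the correction contains a derivative of $\psi(t/T)$, so the correction is $O(\sqrt\Lambda/T)$. By (a), $\cA^\dagger\mathcal L^\dagger$ is the identity, and hence $\cA^\dagger\Pi=0$. The integral in (c) is therefore independent of $(\eta,\gamma)$. At $(\eta^*,\gamma^*)$ it equals $\int\psi(t/T)|U^*|^2dt+O(\Lambda)=T\Lambda\int\psi+O(\Lambda)$.
\end{proof}

The linear optimum can be realized by an exactly rigid motion. Along a chief, evaluate the amplitudes at the current state and define
\begin{equation}\label{eq:ref}
\begin{gathered}
\dot\varphi=\sqrt{\mu/a^3}\,\big(1+\tfrac{11}8\eps P\big),\qquad
\theta^*=\sum_{m\ne0}\frac{2\ii}{m}\gamma_m^*,\qquad
\Theta=\frac{\theta^*\nu}{2\sqrt3}+2\sqrt3\,\im\big(\overline{\eta^*}\,v\big),\\
q_j^d=\frac{\rho^2}{a}\big[-\tfrac5{16},0,\tfrac38\big]+\rho\,\exp(\Theta^\times)\re\big(\zeta_j\ee^{\ii\varphi}v\big).
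\end{gathered}
\end{equation}
Here $\exp(\Theta^\times)$ is the rotation with the real rotation vector $\Theta$. This reference has tilt $\varsigma=1$, and the mirror symmetry gives the one with $\varsigma=-1$.

\begin{thm}\label{thm:upper}
The reference \eqref{eq:ref} has all three arms exactly equal to $L$. Over any revolution during which the chief has sufficiently small $\delta$, the thrust that it requires in the model \eqref{eq:model} satisfies
\[
\operatorname{mean}\ \frac13\sum_j|u_j|^2=\big(1+O(\delta)\big)\,\frac{n^4L^2}{6}\,\Lambda .
\]
\end{thm}

\begin{proof}
Rotations and translations preserve the arms. Normalize the units at the start of the revolution. One checks that $\Theta\times v=\ii\theta^*v+\eta^*\nu$. Also $\frac{11}8\eps P=-2\gamma_0^*$. Relative to the uniform phase $t+\varphi_0$, the reference therefore has
\[
\xi=\ii(\theta^*-2\gamma_0^*t)v+\eta^*\nu+O(\delta^2),
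\]
with the amplitudes replaced by exact harmonics.

This estimate holds in $C^2$. Indeed, $\dot a$ and the deviations of the amplitudes from their harmonic differential equations are smooth functions of the orbit variables and $\varphi$. They vanish to second order at $\eps=\ell=E=0$, and $\dot\eps,\dot\ell,\dot E=O(\delta)$.

Hence $H\xi=\cA(\eta^*,\gamma^*)+O(\delta^2)$. Lemmas~\ref{lem:expand} and~\ref{lem:linear} give $U=U^*+O(\delta^2)$ and $u_0=O(\ell\delta^2)$. The polynomial in \eqref{eq:law} has its minimum $0.7264\ldots$ at $s^2=800/6241$, and $|\beta|\le\eps$. Thus
\begin{equation}\label{eq:coercive}
\Lambda\ge0.726\,\eps^2+\kappa\ell^2,\qquad C^{-1}\delta^2\le\Lambda\le C\delta^2
\end{equation}
for an absolute constant $C$. The claim follows from \eqref{eq:cost}.
\end{proof}

\subsection{Lower Bound for Arbitrary Motions}
Formula \eqref{eq:law} is an expansion about circular orbits, so we cap it away from them. Using the state of the centroid and the current tilt of the triangle, set
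\[
u_*=n^2L\sqrt{\min(\Lambda,\delta_0^2)/6}.
\]
If $h=0$, the minimum is read as $\delta_0^2$.

\begin{thm}\label{thm:lower}
For every $\alpha\in(0,1)$ there are $\delta_0,T_0>0$, depending only on $\alpha$ and $r_2/r_1$, with the following property. Every solution of \eqref{eq:model} that satisfies Hypothesis~\ref{hyp} on a bounded interval of length at least $T_0/n_2$ obeys, on that interval,
\begin{equation}\label{eq:lower}
\int\frac13\sum_j|u_j|^2\,dt\ \ge\ (1-\alpha)\int u_*^2\,dt,
\qquad
\int\frac13\sum_j|u_j|\,dt\ \ge\ \frac14\int u_*\,dt .
\end{equation}
\end{thm}

\begin{proof}
Choose $\psi\in C_c^\infty(0,1)$ with $0\le\psi\le1$ and $\int\psi>\max(\sqrt{1-\alpha},\sqrt{14}/4)$. The number $T_0$ will depend only on $\psi$ and $\alpha$. By subdividing, it suffices to treat lengths between $T_0/n_2$ and $2T_0/n_2$. Suppose that one of the inequalities fails along a sequence with $\delta_0\to0$. We pass to subsequences without further mention.

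1. (\emph{Reduction to a neighborhood of the GCO.})
Either failure gives, in units with $\mu=r_2=1$,
\begin{equation}\label{eq:budget}
M:=\int\sum_j|u_j|\,dt\le CL\sup\sqrt{\min(\Lambda,\delta_0^2)}=o(L).
\end{equation}
By Lemma~\ref{lem:compact}, the motions converge to a GCO on a circular orbit. After relabeling and mirroring, we may assume that the limit is $\ee^{\ii\varphi}v$.

Let the chief start from the initial state of the centroid. Let $\delta$ denote its initial value of $\eps+\ell+|E|$, so that $\delta\to0$. Rescale to $\mu=a(0)=1$. The length of the interval then tends to some $T\ge T_0$.

By Gronwall's inequality, the states of the centroid and the chief differ by $O(M+L^2)$. With \eqref{eq:coercive} and \eqref{eq:budget} this gives $M\le CL(\delta+M+L^2)$. Hence $M=O(L\delta)$ and $\|q_0\|_{C^1}=O(\ell\delta)$. By \eqref{eq:slow}, the value of $\Lambda$ along the centroid is $\Lambda(0)+O(\delta^3)$.

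2. (\emph{The distance to the GCO is $O(\delta)$.})
Choose $\varphi_0=\arg\langle Z(0),v\rangle$, so that $\im\langle\xi(0),v\rangle=0$. Then $d=\|\xi\|_{C^1}\to0$. Lemma~\ref{lem:expand} and the arm condition give
\begin{equation}\label{eq:blow}
H\xi=U-F+o(\delta),\qquad \|U\|_{L^1}=O(\delta),\qquad
|v\cdot\xi|+|\re\langle\xi,v\rangle|=O(d^2)+o(\delta).
\end{equation}
Suppose that $d/\delta\to\infty$. Then $H(\xi/d)\to0$ in $L^1$, and the initial data of $\xi/d$ are bounded. So $\xi/d$ converges in $C^1$ to a function of norm one in the kernel of $H$. By \eqref{eq:blow}, the limit is $\ii\theta v+\eta\nu$ with $\theta(0)=0$. Lemma~\ref{lem:linear}(a) forces $\eta=0$ and $\dot\theta=0$, so the limit vanishes. This contradiction shows that $d=O(\delta)$.

3. (\emph{Passage to the linear problem.})
Now $\xi/\delta$ converges uniformly, and by \eqref{eq:blow} its limit has the form $\ii\theta v+\eta\nu$. The amplitudes divided by $\delta$ converge to exact harmonics. Let $F_\infty$ and $\Lambda_\infty=\lim\Lambda(0)/\delta^2>0$ be the corresponding data. Then $U/\delta\to F_\infty+\cA(\eta,\gamma)$ as distributions on $(0,T)$. With $\Pi$ from Lemma~\ref{lem:linear}(c),
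\[
\frac1\delta\int\re\langle U,\Pi\rangle\,dt\ \longrightarrow\ T\Lambda_\infty\Big(\int\psi+O(1/T)\Big).
\]
Moreover $\int|\Pi|^2dt\le T\Lambda_\infty(1+O(1/T))$ and $\sup|\Pi|\le\sqrt{7\Lambda_\infty}\,(1+O(1/T))$.

Put $u_\circ=L\sqrt{\Lambda(0)/6}$. The first identity in \eqref{eq:cost} and the Cauchy--Schwarz inequality give
\[
\liminf\frac{1}{Tu_\circ^2}\int\frac13\sum_j|u_j|^2dt\ \ge\ \Big(\int\psi\Big)^2-O(1/T).
\]
The second identity gives
\[
\liminf\frac{1}{Tu_\circ}\int\frac13\sum_j|u_j|\,dt\ \ge\ \frac1{\sqrt{14}}\int\psi-O(1/T).
\]
The constants in $O(1/T)$ depend only on $\psi$. For large $T_0$ the right sides therefore exceed $1-\alpha$ and $\frac14$, respectively. Since $u_*\le(1+o(1))u_\circ$ on the interval, this contradicts the assumed failure.
\end{proof}

The mean of the thrust magnitude never exceeds its root mean square (RMS). So wherever the cap is inactive, the reference \eqref{eq:ref} is asymptotically optimal in mean square and within a factor four of the least $\Delta v$. A different shape does not improve the order of the cost.

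\begin{cor}\label{cor:shape}
Fix a non-collinear triangle shape of scale $L$, and impose Hypothesis~\ref{hyp} with its three side lengths. There are $c_0,\delta_0,T_0>0$, depending only on the shape and $r_2/r_1$, such that on bounded intervals of length at least $T_0/n_2$
\[
\int\sum_j|u_j|\,dt\ \ge\ c_0\int n^2L\,(\eps+\ell)\,dt .
\]
In particular, this bound holds for every rigid formation that contains such a triangle.
\end{cor}

\begin{proof}
Let $\rho\zeta_j\in\mathbb C$ now be the vertices of the given triangle, with $\sum\zeta_j=0$. The representation \eqref{eq:coords} remains valid, and conjugating the $\zeta_j$ takes the place of relabeling. The equilateral shape was otherwise used in two places. The first is \eqref{eq:cost}, which is replaced by the equivalence of the norms $\sum_j|u_j|$ and $|u_0|+L|U|$.

The second is the treatment of \eqref{eq:quad}. After subtracting means, write $\zeta_j^2$ as $p_1\zeta_j+p_2\bar\zeta_j$ and $|\zeta_j|^2$ as $\re(p_3\zeta_j)$. Here $p_2\ne0$, since a quadratic polynomial cannot have three distinct roots. So $\tau$ is multiplied by $p_2$, and $F$ gains terms $O(\ell)$ with $m=\pm1$.

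Let $\widetilde U$ be the projection of the new $F$, among periodic functions, onto the orthogonal complement of the range of $\cA$. Let $\widetilde\Lambda$ be its mean square. By \eqref{eq:law2}, the harmonics $m\ne\pm1$ give $\widetilde\Lambda\ge(\eps^2+\ell^2)/C$. The harmonics $m=\pm1$ give $\widetilde\Lambda^{1/2}\ge|E|/C-C(\eps+\ell)$. Hence $\widetilde\Lambda$ is comparable to $\delta^2$, and so to $\Lambda$. The proof of Theorem~\ref{thm:lower}, with $\Pi$ built from $\widetilde U$, now gives the second inequality of \eqref{eq:lower} with a smaller constant. The claim follows from \eqref{eq:coercive}.
\end{proof}

\subsection{Optimal Orbit on an Infinite Horizon}
Consider the least long-run cost
\[
\mathcal E=\inf\ \liminf_{T\to\infty}\frac1T\int_0^T\frac13\sum_j|u_j|^2\,dt,
\]
where the infimum is over all solutions of \eqref{eq:model} that satisfy Hypothesis~\ref{hyp} on $[0,\infty)$. Formula \eqref{eq:law} is smallest on a slightly eccentric orbit inclined by about $21^\circ$. The perigee of that orbit precesses, however, and the next theorem shows that for $\ell\ll\eps$ no strategy keeps the advantage.

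\begin{thm}\label{thm:best}
Let $\alpha\in(0,1)$, and let $\delta_0$ be sufficiently small in terms of $\alpha$ and $r_2/r_1$. Then
\begin{equation}\label{eq:sandwich}
(1-\alpha)\big(0.726\,\eps_2^2+\kappa\ell_2^2\big)\ \le\ \frac{6\,\mathcal E}{n_2^4L^2}\ \le\ (1+\alpha)\big(\tfrac34\eps_2^2+\kappa\ell_2^2\big).
\end{equation}
If also $\ell_2\le\delta_0\eps_2$, then $0.726$ can be replaced by $\frac34$. Consequently, as $\delta_0\to0$,
\[
\sqrt{\mathcal E}\sim\frac{3}{4\sqrt2}\,\frac{\mu J_2R_e^2L}{r_2^5}\quad\text{if }\ell_2\le\delta_0\eps_2,
\qquad
\sqrt{\mathcal E}\sim\sqrt{\frac\kappa6}\,\frac{\mu L^2}{r_2^4}\quad\text{if }\eps_2\le\delta_0\ell_2 .
\]
In both cases the reference \eqref{eq:ref} on the circular equatorial orbit of radius $r_2$ is asymptotically optimal.
\end{thm}

\begin{proof}
The circular equatorial chief has $\chi=0$, $X=\eps$ and $Y=0$, so $E=0$ for all time. The centroid of \eqref{eq:ref} lies slightly inside radius $r_2$. Theorem~\ref{thm:upper} gives the upper bound. The lower bound in \eqref{eq:sandwich} follows from Theorem~\ref{thm:lower} and \eqref{eq:coercive}.

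Now assume $\ell_2\le\delta_0\eps_2$, so that $\kappa\ell_2^2$ is negligible. Take $\mu=r_2=1$ and fix a large $S$. It suffices to bound the mean cost from below on every interval of length $S/\eps_2$. Consider any sequence of such intervals with $\delta_0\to0$. We may assume that the mean cost is at most $L^2\eps_2^2/8$, since otherwise the bound already holds. The constants $C$ below do not depend on $S$.

1. (\emph{The radius, inclination and tilt are frozen.})
The total cost is $O(SL^2\eps_2)=o(L^2)$. Apply Lemma~\ref{lem:compact} to overlapping subintervals of unit length. It shows that $E\to0$ uniformly and that the tilt is constant on the whole interval.

Apply Theorem~\ref{thm:lower} with a small fixed $\alpha'$ and the fixed threshold that it provides. The cap is eventually inactive, so the cost is at least $(1-\alpha')\int n^4L^2\Lambda/6\,dt$. By \eqref{eq:coercive} and the Cauchy--Schwarz inequality,
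\begin{equation}\label{eq:apriori}
\int\delta^2\,dt\le CS\eps_2,\qquad \int\delta\,dt\le CS .
\end{equation}
The additional acceleration of the centroid is $p=O(|u_0|+L^2)$. Because $L=o(\eps_2)$,
\[
\int|p|\,dt\le CS(L+L^2/\eps_2)=o(\eps_2).
\]
Hence the energy and the polar angular momentum of the centroid change by $o(1)$. Since $E\to0$, both $r$ and $c$ converge uniformly to constants along a subsequence.

If the limit has $s^2\ge\frac13$, then eventually $\Lambda\ge\frac34\eps^2$, because the polynomial in \eqref{eq:law} is at least $\frac34$ for $s^2\ge1600/6241$. This gives the bound. Otherwise, eventually $P+c^2=2-\frac52s^2\ge1$.

2. (\emph{The perigee precesses.})
Put $W=E\bar\chi$. By \eqref{eq:slow},
\[
W'=\eps\big(2P+\tfrac53\bar\chi^2\big)\bar\chi\im E-2\eps c^2E\im\chi+\eps^2R\bar\chi+O(\eps\delta^2+|p|).
\]
Assign weight $1$ to $E$ and $\chi$, and weight $-1$ to their conjugates. The terms of weight zero add up to $-\ii\eps(P+c^2)W$, which is the classical apsidal precession \cite{brouwer}. None of them comes from $R\bar\chi$, whose monomials have odd weight.

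A monomial $K$ of weight $m\ne0$ in this expression satisfies $K=O(\eps\delta)$ and $K'=\ii mK+O(\eps\delta^2+|p|)$. Subtracting $K/(\ii m)$ from $W$ for each such monomial gives
\[
\widetilde W=W+O(\eps\delta),\qquad \widetilde W'=-\ii\eps(P+c^2)W+O(\eps\delta^2+|p|).
\]
Let $\vartheta$ range over $[0,\vartheta_1]$, where $\vartheta_1$ is comparable to $S/\eps_2$. Fix $\psi\in C_c^\infty(0,1)$ with $0\le\psi\le1$. Multiply the last equation by $\psi(\vartheta/\vartheta_1)$ and integrate by parts. Use \eqref{eq:apriori}, and the fact that $\eps(P+c^2)$ is constant up to a factor $1+o(1)$. The result is
\begin{equation}\label{eq:cross}
\Big|\int\psi(\vartheta/\vartheta_1)\,W\,d\vartheta\Big|\le C_\psi+o(1).
\end{equation}

3. (\emph{Averaging the cost.})
At $E=0$, the coefficient of $\eps^2$ in \eqref{eq:law2} is
\begin{equation}\label{eq:circ}
\frac34+\frac{543}{676}s^2+\frac{11385}{43264}s^4\ \ge\ \frac34 .
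\end{equation}
Therefore $\Lambda\ge\frac34\eps^2-\frac{174\sqrt3}{169}\,\varsigma\eps c\im W$. With \eqref{eq:apriori} and \eqref{eq:cross},
\[
\frac1{\vartheta_1}\int\Lambda\,d\vartheta\ \ge\ \frac1{\vartheta_1}\int\psi(\vartheta/\vartheta_1)\,\Lambda\,d\vartheta
\ \ge\ \eps_2^2\Big(\frac34\int\psi-\frac{CC_\psi}{S}-o(1)\Big).
\]
Finally, $n\ge n_2$, and $d\vartheta/dt$ is constant up to a factor $1+o(1)$. Choose $\alpha'$ small, then $\int\psi$ close to one, and then $S$ large. This gives the constant $\frac34$.
\end{proof}

\section{Numerical Evaluation and Results}\label{sec:num}
The values in this section are evaluations of the leading-order formulas, not simulations. We use the orbit of \cite{mancini}, with $r=6928.137$~km, $i_c=98^\circ$ and $L=100$~m, and take zero mean eccentricity. Then $\eps=1.376\times10^{-3}$, $\ell=1.44\times10^{-5}$ and $n^2L\eps=1.65\times10^{-7}$~m/s$^2$. By \eqref{eq:circ}, the optimum has $\Lambda=1.791\,\eps^2$.

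The standard reference is a GCO whose plane is fixed in the LVLH frame, with a constant spin rate $n(1+O(\delta))$. The choice of rate changes only the harmonic $m=0$ of $U$. The other harmonics are those of $F$, so
\[
\operatorname{mean}|U|^2\ \ge\ \eps^2\Big\{\Big(16+\frac{47}{36}\Big)s^4+50s^2c^2\Big\}=17.59\,\eps^2 .
\]
To bound its $\Delta v$, apply the second identity in \eqref{eq:cost} with $\Pi=(\chi/s)^2[-6/\sqrt{39},\,1,\,1/\sqrt{39}]$. Every vector $\re(\zeta_j\ee^{\ii\varphi}\Pi)$ then has unit length. The mean thrust magnitude is therefore at least $\frac14(5+\sqrt{39})\,s^2\eps n^2\rho$. Table~\ref{tab:num} collects the results.

\begin{table}[htbp]
\centering
\caption{Leading-order cost per spacecraft for a 100~m triangle at 550~km altitude}
\label{tab:num}
\begin{tabular}{lcc}
\toprule
\textbf{Reference} & \textbf{RMS thrust} [m/s$^2$] & \textbf{$\Delta v$ per year} [m/s]\\
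\midrule
Standard GCO, $i_c=98^\circ$ & $\ge2.82\times10^{-7}$ & $\ge8.28$\\
Reference \eqref{eq:ref}, $i_c=98^\circ$ & $9.01\times10^{-8}$ & $\le2.85$\\
Reference \eqref{eq:ref}, equatorial & $5.83\times10^{-8}$ & $\le1.85$\\
\bottomrule
\end{tabular}
\end{table}

On the same orbit and with the same arm lengths, the new reference divides the RMS thrust by more than $3.1$ and the $\Delta v$ by more than $2.9$. Adding the moduli of the entries in Table~\ref{tab:main} shows that the wobble $|\Theta|$ stays below $1.3$~mrad. Since \eqref{eq:ref} is an explicit function of the chief state and one phase, it can serve as the desired trajectory of a tracking controller such as that of \cite{mancini}.

\section{Conclusions}\label{sec:concl}
Formula \eqref{eq:law} gives, to leading order, the least mean-square thrust that keeps a small equilateral formation rigid over many revolutions of a near-circular orbit in a $J_2$ field. No controller or attitude history improves on it, and the reference \eqref{eq:ref} attains it. Within a fixed range of radii, the best long-run cost over all orbits is also determined asymptotically when either oblateness or finite size dominates.

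The results have three limitations. The threshold $\delta_0$ comes from a compactness argument and is not explicit. The least $\Delta v$ is determined only within a factor four. Finally, the model leaves the pointing free and includes neither natural non-gravitational forces nor higher gravity harmonics. Odd zonal terms can freeze the perigee, so the optimality of the equatorial orbit is specific to the $J_2$ field.

\end{document}
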